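\documentclass[a4paper,10pt,onecolumn,conference]{ieeeconf}
\usepackage{mathptmx}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\def\<{\leqslant}
\def\>{\geqslant}
\def\rank{\mathrm{rank}}
\def\Tr{\mathrm{Tr}}
\def\var{\mathrm{var}}
\def\rT{\mathrm{T}}
\def\rd{\mathrm{d}}
\def\re{\mathrm{e}}
\def\mR{\mathbb{R}}
\def\mA{\mathbb{A}}
\def\mB{\mathbb{B}}
\def\bE{\mathbf{E}}
\def\bJ{\mathbf{J}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\cP{\mathcal{P}}
\def\cW{\mathcal{W}}
\def\cX{\mathcal{X}}
\def\bra{\langle}
\def\ket{\rangle}
\def\x{\times}
\def\ox{\otimes}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\eps{\epsilon}

\begin{document}
\title{\LARGE \bf Exact Decoherence Time Limits for Quantum Harmonic Oscillator Memories under Linear Control of Unrestricted Strength}
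\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{empty}
\pagestyle{plain}

\begin{abstract}
This paper studies quantum memories assembled from copies of an open quantum harmonic oscillator whose linear coupling to vacuum fields cannot be removed. The controller has no other quantum storage, but may apply linear (Gaussian) operations of any strength and speed, including time-varying Hamiltonians, coherent and measurement feedback, encoding and decoding. We determine the infimum of the mean-square storage error for every coupling matrix and every horizon. It is the value of a convex problem with a differential linear matrix inequality, and at most $\sqrt{2}s$ copies are needed for storing $s$ variables. For unbiased storage, the solution reduces to a scalar integral. The same integral gives the exact time at which all such memories become entanglement breaking. Before that time, the optimum for unbiased storage of one mode is approached by one copy under open-loop Hamiltonian control between writing and reading. For noncommuting variables, the optimal decoherence time is infinite at every error threshold if and only if the oscillator satisfies the partial isolation rank condition of Vladimirov and Petersen. Otherwise, it is asymptotically linear in the threshold, with an explicit coefficient.
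\end{abstract}

\section{INTRODUCTION}

A quantum memory has to hold noncommuting variables while interacting with an environment. For optical, microwave and mechanical devices, the standard model of this situation is an open quantum harmonic oscillator (OQHO), governed by a linear quantum stochastic differential equation (QSDE) \cite{HP,JNP}. A designer can modulate its Hamiltonian, connect it to other oscillators, and use measurement and feedback. However, each added oscillator brings its own noise, and each measurement has a back-action. The basic design question is how long the variables can be held when all these means are used in the best way.

Vladimirov and Petersen \cite{VP1} measure the performance of an OQHO by its decoherence time, at which the mean-square deviation of selected variables from their initial values exceeds a relative threshold $\eps$. In general, this time is of order $\eps$. In \cite{VP2}, which is our starting point, they show that a rank deficiency of the coupling matrix produces a partially isolated subsystem with a decoherence time of order $\sqrt{\eps}$, and they maximize the leading coefficient over a direct energy coupling. Subsequent works treat larger networks \cite{VPS1}, local optimality conditions beyond short horizons \cite{VPS2} and measurement-based controllers \cite{VPS3}. Each of them optimizes within a chosen architecture. They leave open what the best architecture achieves, and whether partial isolation is necessary for a long decoherence time.

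Gaussian quantum information theory supplies several obstructions. Gaussian operations cannot distil Gaussian entanglement \cite{GC}, and Gaussian codes cannot reduce the entanglement degradation of a one-mode Gaussian channel \cite{NFC}. For pure loss, intermediate Gaussian channels can be moved to the ends of the line \cite{NGGL}, and Gaussian repeaters with measurements do not increase the quantum capacity \cite{AS}. Gaussian controls that are optimal locally in time are studied in \cite{ASS}, where it is observed that they need not be optimal globally. To our knowledge, the optimal storage error for general multimode noise has not been determined.

The present paper determines it over all linear protocols, with no constraint on the strength, speed or energy of the control, when all quantum storage takes place in copies of a given OQHO. The error is the value of a convex problem for a path of antisymmetric matrices whose order is the number of stored variables, whatever the size of the network. For unbiased storage, it is expressed through one concave function $h$ on $[-1,1]$, which is a generalized eigenvalue built from the coupling matrix. The longest time for which entanglement can be held is $\int_{-1}^1\rd\alpha/h(\alpha)$. For noncommuting variables, the rank condition of \cite{VP2} turns out to be necessary and sufficient for storage with arbitrarily small error.

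Our lower bound is a dissipation inequality in the sense of \cite{W}. Its scalar case is related to the uncertainty relations with rescaled commutators which serve as monotones in \cite{GC,LKAW} and, most closely, in the fractional extendibility method of \cite{AS}. The new elements are a matrix-valued rescaling, the differential inequality which it obeys for an arbitrary OQHO, and protocols which match the resulting bound.

The remaining sections proceed in this order. Section~\ref{sec:model} defines the protocols and performance criteria. Section~\ref{sec:exact} establishes the exact storage limit. Section~\ref{sec:scalar} gives the scalar formulas, the Hamiltonian control and the entanglement lifetime. Section~\ref{sec:iso} settles the role of partial isolation for each network size. Section~\ref{sec:adapt} extends the lifetime bound, and the error bound for nondegenerate Gaussian inputs, to nonlinear processing of finitely many measurement readings.

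\section{OSCILLATOR NETWORKS AND LINEAR STORAGE PROTOCOLS}
\label{sec:model}

We write $\bra\cdot,\cdot\ket$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the nuclear and operator norms. The space of real antisymmetric matrices of order $s$ is $\mA_s$, and $\mB_s:=\{\Lambda\in\mA_s:\|\Lambda\|_\infty\<1\}$. A vector $X$ of self-adjoint operators has the canonical commutation relation (CCR) matrix $C$ if $[X,X^\rT]=2iC$. A singular $C$ is allowed, and $C=0$ describes classical variables. Also, $|X|^2:=X^\rT X$. For a real symmetric $N$ and $C\in\mA_s$, we will often use the implication
\begin{equation}
\label{nuc}
    N+iC\succcurlyeq0
    \quad\Longrightarrow\quad
    \Tr N\>\|C\|_1=\max_{\Lambda\in\mB_s}\bra\Lambda,C\ket,
\end{equation}
familiar from quantum estimation theory \cite{H82}. It follows by evaluating the trace in an eigenbasis of $iC$, since $N\succcurlyeq\pm iC$. The matrix $N=\sqrt{C^\rT C}$ is feasible and gives equality.

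As in \cite{VP2}, the OQHO has $n=2\nu$ variables with the CCR matrix $\Theta:=\frac12I_\nu\ox\bJ$, where $\bJ:={\small\begin{bmatrix}0&1\\-1&0\end{bmatrix}}$, and obeys
\begin{equation}
\label{oqho}
    \rd X=AX\rd t+B\rd W,
    \qquad
    A:=2\Theta(R+M^\rT JM),
    \qquad
    B:=2\Theta M^\rT.
\end{equation}
Here, $R=R^\rT$ is the energy matrix, $M\in\mR^{m\x n}$ is the coupling matrix, and $W$ is a quantum Wiener process in the vacuum state with the Ito matrix $I_m+iJ$, where $J:=I_{m/2}\ox\bJ$. The matrices $D:=BB^\rT$ and $E:=BJB^\rT$ satisfy
\begin{equation}
\label{DE}
    D+iE\succcurlyeq0,
    \qquad
    A\Theta+\Theta A^\rT+E=0.
\end{equation}
The matrix $M$ is fixed and describes the coupling to fields which the controller cannot access. Several types of oscillators are covered by taking their direct sum as the OQHO.

A \emph{network} consists of $\ell$ copies of the OQHO, driven by independent fields, and a noiseless classical register of any finite dimension. Its vector $\cX$ of variables has the CCR matrix $\Xi:=(I_\ell\ox\Theta)\oplus0$. Similarly, let $\cD:=(I_\ell\ox D)\oplus0$ and $\cE:=(I_\ell\ox E)\oplus0$. The controller may impose any dynamics
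\begin{equation}
\label{net}
    \rd\cX=\cA(t)\cX\rd t+\cB\rd\cW+B_c(t)\rd W_c,
    \qquad
    \cB:=\begin{bmatrix}I_\ell\ox B\\0\end{bmatrix},
\end{equation}
with piecewise continuous coefficients which preserve the CCRs:
\begin{equation}
\label{PR}
    \cA\Xi+\Xi\cA^\rT+\cE+E_c=0.
\end{equation}
Here, $\cW$ collects the inaccessible fields, $W_c$ is an independent quantum Wiener process of accessible fields, and $D_c+iE_c\succcurlyeq0$ is the Ito matrix of $B_c\rd W_c$. This class contains time-varying energy matrices, direct and field-mediated couplings without delay, engineered dissipation, and continuous homodyne measurement with linear dynamic feedback.

The controller may also apply instantaneous \emph{linear channels}. Such a channel maps a vector $\cX_0$ with a CCR matrix $\Xi_0$ to $\cX_1=K\cX_0+Z$ with a CCR matrix $\Xi_1$. The noise $Z$ is zero-mean Gaussian, and it commutes with and is independent of all earlier variables. The only restriction on the real gain $K$ and the real covariance matrix $N$ of the noise is
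\begin{equation}
\label{chan}
    \bE(ZZ^\rT)=N+i(\Xi_1-K\Xi_0K^\rT)\succcurlyeq0.
\end{equation}

The input of the memory is a vector $\xi$ of $n_0$ variables with a nonsingular CCR matrix $\Theta_0$ and $\bE(\xi\xi^\rT)=P+i\Theta_0$, so that $P\succ0$. The variables to be stored are $F\xi$, where $F\in\mR^{s\x n_0}$ has full row rank. Their CCR matrix is $\Theta_F:=F\Theta_0F^\rT$. A \emph{linear protocol} of duration $T>0$ consists of a writing channel from $\xi$ to $\cX(0)$, an evolution (\ref{net}) over $[0,T]$ interrupted by finitely many channels from the network to itself, and a reading channel from $\cX(T)$ to a vector $\wh\varphi$ with the CCR matrix $\Theta_F$. Any consecutive part of a protocol, called a \emph{segment}, is again a linear channel. If $(K,N)$ describes the whole protocol, its mean-square error is
\begin{equation}
\label{Del}
    \Delta:=\bE|\wh\varphi-F\xi|^2=\|(K-F)\sqrt P\|^2+\Tr N.
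\end{equation}
Let $\Delta_\ell(T)$ be the infimum of (\ref{Del}) over the protocols with $\ell$ copies, and let $\Delta_*(T):=\inf_\ell\Delta_\ell(T)$. These functions are nondecreasing, because a final segment can be absorbed into the reading channel. For the same reason, a memory designed for the horizon $T$ can be read at any earlier time with the same error. The optimal decoherence time is
\begin{equation}
\label{tau}
    \tau_*(\eps):=\inf\{T>0:\ \Delta_*(T)>\eps\|F\sqrt P\|^2\},
    \qquad
    \inf\emptyset:=+\infty,
\end{equation}
and $\tau_\ell$ is defined likewise from $\Delta_\ell$. The deviation functional of \cite{VP1,VP2} is (\ref{Del}) for $\ell=1$, $X(0)=\xi$, a constant $R$ and $\wh\varphi=FX(T)$. Hence, $\tau_1$ and $\tau_*$ bound the decoherence times of those works from above.

Finally, $c_T(K)$ denotes the infimum of $\Tr N$ over the protocols with a given gain $K$ and any $\ell$. A protocol is \emph{unbiased} if $K=F$. These are the only protocols whose error is bounded over all input states, so $c_T(F)$ is also the optimal worst-case error.

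\section{EXACT MEAN-SQUARE STORAGE LIMIT}
\label{sec:exact}

A Lipschitz function $\Lambda$ on a time interval, with values in $\mB_q$, will be called a \emph{certificate of order $q$} if, almost everywhere,
\begin{equation}
\label{dlmi}
    I_q\ox D-\Lambda\ox E-\dot\Lambda\ox\Theta\succcurlyeq0.
\end{equation}
This differential linear matrix inequality involves only the coupling matrix of one copy. By row-wise vectorization, it is equivalent to
\begin{equation}
\label{dlmiG}
    \Tr(GDG^\rT)\>\bra\Lambda,GEG^\rT\ket+\bra\dot\Lambda,G\Theta G^\rT\ket,
    \qquad
    G\in\mR^{q\x n}.
\end{equation}
Let $\cL_T$ be the convex set of certificates of order $s$ on $[0,T]$. Each certificate yields a lower bound on the noise.

\begin{lem}
\label{lem:weak}
Suppose a segment of a linear protocol occupies the interval $[t_0,t_1]$ and forms a channel $(K,N)$ between CCR matrices $\Xi_0$ and $\Xi_1$. Then, for any certificate $\Lambda$ of order $q$ on this interval and any real matrix $G$ with $q$ rows,
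\begin{equation}
\label{weak}
    \Tr(GNG^\rT)\>\bra\Lambda(t_1),G\Xi_1G^\rT\ket-\bra\Lambda(t_0),GK\Xi_0K^\rT G^\rT\ket.
\end{equation}
\hfill$\square$
\end{lem}
\begin{proof}
Two consecutive channels compose as $K=K_2K_1$ and $N=K_2N_1K_2^\rT+N_2$. Adding (\ref{weak}) for the second channel with the matrix $G$ to (\ref{weak}) for the first with $GK_2$ gives (\ref{weak}) for the composition. For an instantaneous channel, (\ref{weak}) follows from (\ref{nuc}) and (\ref{chan}). It remains to consider an uninterrupted evolution (\ref{net}). Let $\dot G(t)=-G(t)\cA(t)$ with $G(t_1)=G$, so that $G(t_0)=GK$ and
\begin{equation}
\label{noise}
    \Tr(GNG^\rT)=\int_{t_0}^{t_1}\Tr\big(G(t)(\cD+D_c(t))G(t)^\rT\big)\rd t.
\end{equation}
By (\ref{PR}), the matrix $C(t):=G(t)\Xi G(t)^\rT$ has the derivative $G(t)(\cE+E_c)G(t)^\rT$. Hence,
$$
    \frac{\rd}{\rd t}\bra\Lambda,C\ket
    =
    \bra\dot\Lambda,G(t)\Xi G(t)^\rT\ket+\bra\Lambda,G(t)\cE G(t)^\rT\ket+\bra\Lambda,G(t)E_cG(t)^\rT\ket.
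$$
Summation of (\ref{dlmiG}) over the $\ell$ oscillator blocks of $G(t)$ bounds the first two terms together by $\Tr(G(t)\cD G(t)^\rT)$. By (\ref{nuc}), the third is at most $\Tr(G(t)D_cG(t)^\rT)$. Integration gives (\ref{weak}).
\end{proof}

The matching protocols let the copies evolve freely and re-encode the data by continuous variable teleportation \cite{BK} at the multiples of $\delta:=T/k$. Fix $R=0$ in (\ref{oqho}) and put $S:=\re^{\delta A}$ and $V:=\int_0^\delta\re^{tA}D\re^{tA^\rT}\rd t$. A matrix $G\in\mR^{s\x\ell n}$ determines the triple
\begin{equation}
\label{triple}
    v:=\Tr(G(I_\ell\ox V)G^\rT),
    \qquad
    C^-:=G(I_\ell\ox S\Theta S^\rT)G^\rT,
    \qquad
    C^+:=G(I_\ell\ox\Theta)G^\rT.
\end{equation}

\begin{lem}
\label{lem:real}
Let $K\in\mR^{s\x n_0}$, and let $G_1,\ldots,G_k\in\mR^{s\x\ell n}$ have the triples $(v_j,C_j^-,C_j^+)$. Put $C_0^+:=K\Theta_0K^\rT$ and $C_{k+1}^-:=\Theta_F$. Then there are linear protocols with $\ell$ copies and gain $K$ for which $\Tr N$ is arbitrarily close to
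\begin{equation}
\label{cost}
    \sum_{j=1}^kv_j+\sum_{j=0}^k\|C_{j+1}^--C_j^+\|_1.
\end{equation}
\hfill$\square$
\end{lem}
\begin{proof}
Start with $\zeta_0:=K\xi$. Suppose that, at time $(j-1)\delta$, a vector $\zeta_{j-1}$ of linear combinations of the available variables has the CCR matrix $C_{j-1}^+$. By the equality case of (\ref{nuc}), there is a fresh Gaussian vector $Z$ with the CCR matrix $C_j^--C_{j-1}^+$ and $\bE|Z|^2=\|C_j^--C_{j-1}^+\|_1$. Take also fresh, mutually commuting vectors $X'$, $X''$ with the CCR matrices $I_\ell\ox\Theta$ and $-I_\ell\ox\Theta$, in a product of two-mode squeezed states which makes $\bE|X'-X''|^2$ as small as desired. With $H:=G_j(I_\ell\ox S)$, the vector
$$
    \chi:=\zeta_{j-1}+Z-HX''
$$
has zero CCR matrix and commutes with $X'$. Therefore, loading $X'$ into the oscillators and $\chi$ into the register is a linear channel. Let the oscillators evolve freely for the time $\delta$ to a vector $X'_\delta$, and put $\zeta_j:=G_jX'_\delta+\chi$. This vector has the CCR matrix $C_j^+$. It equals $\zeta_{j-1}+Z+H(X'-X'')$ plus a field noise with the mean square $v_j$. At time $T$, obtain $\wh\varphi$ from $\zeta_k$ by adding a noise with the CCR matrix $\Theta_F-C_k^+$ and the mean square $\|\Theta_F-C_k^+\|_1$. All these noises are independent, so their mean squares add up.
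\end{proof}

The next theorem shows that there is no gap between Lemmas~\ref{lem:weak} and~\ref{lem:real}.

\begin{thm}
\label{th:main}
For any coupling matrix $M$, horizon $T>0$ and gain $K$,
\begin{equation}
\label{cT}
    c_T(K)=\max_{\Lambda\in\cL_T}\big(\bra\Lambda(T),\Theta_F\ket-\bra\Lambda(0),K\Theta_0K^\rT\ket\big).
\end{equation}
The optimal mean-square error over all linear protocols is
\begin{equation}
\label{main}
    \Delta_*(T)=\max_{\Lambda\in\cL_T}\big(\bra\Lambda(T),\Theta_F\ket+\Phi(\Lambda(0))\big),
\end{equation}
where the concave function $\Phi:\mB_s\to[-\infty,+\infty)$ is the infimum of a convex quadratic function:
$$
    \Phi(\Lambda_0):=\inf_{K\in\mR^{s\x n_0}}\big(\|(K-F)\sqrt P\|^2-\bra\Lambda_0,K\Theta_0K^\rT\ket\big).
$$
Both $c_T(K)$ and $\Delta_*(T)$ are approached by protocols with at most $\sqrt2s$ copies.
\hfill$\square$
\end{thm}
\begin{proof}
By Lemma~\ref{lem:weak} with $G=I_s$, each certificate gives a lower bound for $c_T(K)$ as in (\ref{cT}). We construct a certificate which attains $c_T(K)$.

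The triple (\ref{triple}) is a linear function of $Q:=\sum_{l=1}^\ell g_lg_l^\rT$, where $g_l\in\mR^{sn}$ is the vectorized $l$th block of $G$. As $\ell$ and $G$ vary, $Q$ ranges over all real positive semi-definite matrices. The triples therefore form a convex cone $\cK$ in a space of dimension $s^2-s+1$. The usual rank reduction \cite{P} applies. If $\varrho:=\rank Q$ satisfies $\varrho(\varrho+1)/2>s^2-s+1$, then some nonzero symmetric perturbation, supported on the range of $Q$, leaves the triple unchanged. Moving along it in a suitable direction lowers the rank and preserves positive semi-definiteness. Hence, every triple in $\cK$ is realized with $\ell\<\sqrt2s$.

Let $c^{(k)}$ be the infimum of (\ref{cost}) over $k$ triples from $\cK$. By Lemma~\ref{lem:real}, it is approached with at most $\sqrt2s$ copies, and $c_T(K)\<c^{(k)}$. By (\ref{nuc}), the quantity (\ref{cost}) is the maximum over $\Lambda_0,\ldots,\Lambda_k\in\mB_s$ of
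$$
    \bra\Lambda_k,\Theta_F\ket-\bra\Lambda_0,K\Theta_0K^\rT\ket
    +\sum_{j=1}^k\big(v_j+\bra\Lambda_{j-1},C_j^-\ket-\bra\Lambda_j,C_j^+\ket\big).
$$
Since $\mB_s$ is compact and convex, the minimax theorem \cite{S} allows the infimum and maximum to be interchanged. The infimum of the $j$th summand over $\cK$ is zero if
\begin{equation}
\label{disc}
    I_s\ox V+\Lambda_{j-1}\ox S\Theta S^\rT-\Lambda_j\ox\Theta\succcurlyeq0,
\end{equation}
and is $-\infty$ otherwise. Thus,
\begin{equation}
\label{ck}
    c^{(k)}=\bra\Lambda_k,\Theta_F\ket-\bra\Lambda_0,K\Theta_0K^\rT\ket
\end{equation}
for some $\Lambda_0,\ldots,\Lambda_k\in\mB_s$ satisfying (\ref{disc}). By (\ref{DE}), $V=\delta D+O(\delta^2)$ and $S\Theta S^\rT=\Theta-\delta E+O(\delta^2)$. Hence, uniformly in $j$,
\begin{equation}
\label{approx}
    I_s\ox D-\Lambda_{j-1}\ox E-\frac{\Lambda_j-\Lambda_{j-1}}{\delta}\ox\Theta\succcurlyeq-O(\delta)I_{sn}.
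\end{equation}
For any $C\in\mA_s$, the largest eigenvalue of $C\ox\Theta$ is $\frac12\|C\|_\infty$. The difference quotients in (\ref{approx}) are therefore bounded uniformly in $j$ and $k$. By the Arzel\`a--Ascoli theorem, the piecewise linear interpolants of the points $(j\delta,\Lambda_j)$ converge uniformly, along a subsequence, to a Lipschitz function $\Lambda:[0,T]\to\mB_s$. Integration of (\ref{approx}) and passage to the limit give
$$
    \int_{t'}^{t''}(I_s\ox D-\Lambda(t)\ox E)\rd t-(\Lambda(t'')-\Lambda(t'))\ox\Theta\succcurlyeq0,
    \qquad
    0\<t'<t''\<T.
$$
Thus, $\Lambda\in\cL_T$. By (\ref{ck}), $c^{(k)}$ converges along the subsequence to the lower bound supplied by this $\Lambda$. This proves (\ref{cT}) and the claim on the number of copies for every gain $K$.

The same compactness argument shows that $\cL_T$ is compact in the uniform norm. By (\ref{Del}),
\begin{equation}
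\label{DelK}
    \Delta_*(T)=\inf_K\big(\|(K-F)\sqrt P\|^2+c_T(K)\big).
\end{equation}
After substitution of (\ref{cT}), the expression is affine in $\Lambda$. It is convex in $K$, because its quadratic part $\Tr(KPK^\rT)-\bra\Lambda(0),K\Theta_0K^\rT\ket$ is nonnegative by (\ref{nuc}) and $P+i\Theta_0\succcurlyeq0$. A second application of the minimax theorem yields (\ref{main}).
\end{proof}

Together with (\ref{tau}), the theorem determines $\tau_*(\eps)$ at every threshold. The proof also gives a design method: $c^{(k)}$ is the value of a semidefinite program in the matrices $Q$, and their factorizations provide the matrices $G_j$ of Lemma~\ref{lem:real}.

\section{SCALAR REDUCTION AND OPTIMAL HAMILTONIAN CONTROL}
\label{sec:scalar}

A \emph{mode} of the OQHO is a matrix $U\in\mR^{2\x n}$ with $U\Theta U^\rT=\frac12\bJ$, so that $UX$ is a position-momentum pair. Its diffusion and damping rates are $a(U):=\Tr(UDU^\rT)$ and $b(U):=\bra\bJ,UEU^\rT\ket$, and $|b(U)|\<a(U)$ by (\ref{nuc}). Define
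\begin{equation}
\label{h}
    h(\alpha):=\inf_U\big(a(U)-\alpha b(U)\big),
    \qquad
    -1\<\alpha\<1.
\end{equation}
This function is nonnegative, concave and upper semicontinuous, and hence continuous. It is either identically zero or positive on $(-1,1)$. With the convention $1/0=+\infty$, put
\begin{equation}
\label{PT}
    \cP_T:=\Big\{(x,y):\ -1\<x\<y\<1,\ \int_x^y\frac{\rd\alpha}{h(\alpha)}\<T\Big\},
    \qquad
    T_*:=\int_{-1}^1\frac{\rd\alpha}{h(\alpha)}.
\end{equation}
The set $\cP_T$ is compact by Fatou's lemma. For $g>0$, let
\begin{equation}
\label{sigma}
    \sigma_g(T):=\max_{(x,y)\in\cP_T}(y-gx).
\end{equation}

\begin{lem}
\label{lem:scalar}
The certificates of order two are the functions $\alpha(t)\bJ$, where $\alpha$ is Lipschitz, $|\alpha|\<1$, and $-h(-\alpha)\<\dot\alpha\<h(\alpha)$ almost everywhere. For $x\<y$, such a function with $\alpha(0)=x$ and $\alpha(T)=y$ exists if and only if $(x,y)\in\cP_T$. Furthermore,
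\begin{equation}
\label{heig}
    h(\alpha)=\max\{\lambda\in\mR:\ D+i(\alpha E+\lambda\Theta)\succcurlyeq0\}.
\end{equation}
\hfill$\square$
\end{lem}
\begin{proof}
The matrices $G\in\mR^{2\x n}$ with $G\Theta G^\rT\ne0$ are dense, and each is a multiple of a mode or of a mode with its rows interchanged. These two families turn (\ref{dlmiG}) into the upper and lower bounds on $\dot\alpha$. For an antisymmetric $C$, the matrix $I_2\ox D-\bJ\ox C$ is unitarily equivalent to the direct sum of the complex conjugate matrices $D\pm iC$, which gives (\ref{heig}).

If $\dot\alpha\<h(\alpha)$, then $\int_x^y\rd\alpha/(h+\eta)=\int_0^T\dot\alpha\,\rd t/(h(\alpha)+\eta)\<T$ for all $\eta>0$, so $(x,y)\in\cP_T$. Conversely, if $(x,y)\in\cP_T$ and $x<y$, the inverse of $z\mapsto\int_x^z\rd\alpha/h$ solves $\dot\alpha=h(\alpha)$ and reaches $y$ by the time $T$. It can then be kept constant. For $x=y$, take a constant function.
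\end{proof}

Any $C\in\mA_s$ is orthogonally similar to the direct sum of a zero matrix and blocks $\frac12\theta_j(C)\bJ$ with $\theta_1(C)\>\theta_2(C)\>\cdots>0$. We extend this sequence by zeros, so that $\|C\|_1=\sum_j\theta_j(C)$. By \emph{one-mode storage} we mean the case $\Theta_0=\frac12\bJ$, $F=I_2$.

\begin{thm}
\label{th:scalar}
(a) The optimal error of unbiased linear protocols is
\begin{equation}
\label{unb}
    c_T(F)=\sigma_1(T)\|\Theta_F\|_1.
\end{equation}
(b) For one-mode storage, $c_T(\sqrt gI_2)=\sigma_g(T)$ for all $g>0$. If also $P=\frac p2I_2$ with $p\>1$, then
\begin{equation}
\label{onemode}
    \Delta_*(T)=\inf_{g>0}\big(p(\sqrt g-1)^2+\sigma_g(T)\big).
\end{equation}
(c) If $T<T_*$, the values in (b) are approached with one copy and no register. Between writing and reading, it suffices to use a piecewise constant energy matrix and finitely many noiseless symplectic transformations (Hamiltonian pulses).
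\hfill$\square$
\end{thm}
\begin{proof}
By (\ref{dlmiG}), certificates are preserved by orthogonal similarity, direct sums and passage to principal submatrices. Bring $\Theta_F$ to its block form. Then (\ref{cT}) with $K=F$ becomes the maximum of $\sum_j\theta_j(\Theta_F)(\alpha_j(T)-\alpha_j(0))$ over independent certificates $\alpha_j\bJ$. A certificate with $\alpha_j(T)<\alpha_j(0)$ is improved by keeping it constant. Lemma~\ref{lem:scalar} now gives (\ref{unb}).

For one-mode storage, $K\bJ K^\rT=(\det K)\bJ$, and the same reasoning gives $c_T(K)=\max_{\cP_T}(y-x\det K)$. Write $K=zI_2+K'$ with $\Tr K'=0$. Then
$$
    \det K=z^2+\det K',
    \qquad
    |\det K'|\<\tfrac12\|K'\|^2,
    \qquad
    \tfrac p2\|K-I_2\|^2=p(z-1)^2+\tfrac p2\|K'\|^2.
$$
Since $|x|\<1\<p$, replacing $K$ by $|z|I_2$ does not increase the objective in (\ref{DelK}). This proves (b).

For (c), we first show that any mode $U$ can be decoupled from the others, that is,
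\begin{equation}
\label{dec}
    UA=-\tfrac12b(U)U
\end{equation}
for a suitable energy matrix. This equation reads $HR=L$, where $H:=2U\Theta$ has full row rank and $L:=-\frac12b(U)U-2U\Theta M^\rT JM$. By (\ref{DE}) with $R=0$,
$$
    L\Theta U^\rT+U\Theta L^\rT=-\tfrac12b(U)\bJ+UEU^\rT=0,
$$
so $LH^\rT$ is symmetric. Hence, with $H^+:=H^\rT(HH^\rT)^{-1}$, a symmetric solution is
$$
    R=H^+L+(H^+L)^\rT-H^+LH^\rT(H^+)^\rT.
$$

Given $\eta>0$, continuity of $h$ and compactness provide finitely many modes $U_j$ such that
$$
    \wt h(\alpha):=\eta+\min_j\big(a(U_j)-\alpha b(U_j)\big)
$$
lies between $h+\eta$ and $h+2\eta$. Let $(x,y)$ be a maximizer in (\ref{sigma}) with $h$ replaced by $\wt h$. This replacement enlarges $\cP_T$, and, by Fatou's lemma, all limit points of $(x,y)$ as $\eta\to0$ belong to $\cP_T$. Therefore, $y-gx\to\sigma_g(T)$. Since $T<T_*$, we have $(x,y)\ne(-1,1)$ for small $\eta$, and maximality then forces $\int_x^y\rd\alpha/\wt h=T$.

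Let $\dot\alpha=\wt h(\alpha)$ with $\alpha(0)=x$, so that $\alpha(T)=y$. The interval $[0,T]$ splits into finitely many pieces, on each of which one mode $U(t)$ attains the minimum in $\wt h(\alpha(t))$. On each piece, use the energy matrix from (\ref{dec}). At a switch from $U$ to $U'$, apply a symplectic matrix $\Sigma$ with $U'\Sigma=U$. Such a matrix exists because every mode extends to a symplectic basis. Define
$$
    w(t):=\frac{\min(g\wt h(x),\wt h(y))}{\wt h(\alpha(t))},
    \qquad
    \zeta(t):=\sqrt{w(t)}\,U(t)X(t).
$$
Then $w(0)\<g$, $w(T)\<1$ and $\dot w=b(U)w$. The vector $\zeta$ has the CCR matrix $\frac12w\bJ$, is unchanged at the switches, and satisfies $\rd\zeta=\sqrt w\,UB\rd W$ by (\ref{dec}).

For writing, set $\zeta(0)$ equal to $\sqrt g\xi$ plus the least noise allowed by (\ref{nuc}), and put the other $\nu-1$ modes in the vacuum state. For reading, add the least allowed noise to $\zeta(T)$. The gain is $\sqrt gI_2$. Since $a(U)w\<(\wt h(\alpha)+\alpha b(U))w=\frac{\rd}{\rd t}(\alpha w)$,
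\begin{align*}
    \Tr N
    &=g-w(0)+\int_0^Ta(U(t))w(t)\rd t+1-w(T)\\
    &\<y-gx+(1+x)(g-w(0))+(1-y)(1-w(T)).
\end{align*}
The last two terms vanish. Indeed, moving both $x$ and $y$ along the flow of $\wt h$ preserves $\int_x^y\rd\alpha/\wt h$ and changes $y-gx$ at the rate $\wt h(y)-g\wt h(x)$. If $w(0)<g$, this rate is negative, and maximality forces $x=-1$. If $w(T)<1$, it is positive, and $y=1$. Thus, $\Tr N\<y-gx$, and it remains to let $\eta\to0$.
\end{proof}

This protocol amplifies the signal once on writing and attenuates it once on reading. In between, it moves the signal through modes of increasing damping rate, because $\wt h$ is concave. For $T<T_*$, the value (\ref{unb}) is approached by running it separately for each block of $\Theta_F$ and keeping the commuting components in the register. Interconnection and feedback during storage thus bring no advantage for unbiased storage over these horizons.

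The time $T_*$ has a meaning which does not depend on the mean-square criterion. A channel is \emph{entanglement breaking} if its output is never entangled with a reference system. By \cite{H08}, a linear channel $(K,N)$ between nonsingular CCR matrices $\Theta_0$, $\Theta_F$ has this property if and only if
\begin{equation}
\label{EB}
    N=N'+N'',
    \qquad
    N'+iK\Theta_0K^\rT\succcurlyeq0,
    \qquad
    N''+i\Theta_F\succcurlyeq0
\end{equation}
for some real symmetric $N'$, $N''$. For any $\Theta_F$, the decomposition (\ref{EB}) represents the channel as a measurement followed by a state preparation.

\begin{thm}
\label{th:EB}
If $T\>T_*$, every linear protocol of duration $T$, with any number of copies, is entanglement breaking. If $T<T_*$, some one-copy protocol from Theorem~\ref{th:scalar}(c) is not.
\hfill$\square$
\end{thm}
\begin{proof}
If $T\>T_*$, there is a certificate $\alpha\bJ$ with $\alpha(0)=-1$ and $\alpha(T)=1$. Split the protocol into channels $(K_1,N_1)$ and $(K_2,N_2)$ at a time when $\alpha$ vanishes. Lemma~\ref{lem:weak}, applied with all two-row matrices $G$, gives $N_1+iK_1\Theta_0K_1^\rT\succcurlyeq0$ and $N_2+i\Theta_F\succcurlyeq0$. Hence, (\ref{EB}) holds with $N':=K_2N_1K_2^\rT$ and $N'':=N_2$. If $T<T_*$, then $\sigma_1(T)<2$, so there is an unbiased one-mode protocol of the stated kind with $\Tr N<2$. In that case, (\ref{EB}) and (\ref{nuc}) would require $\Tr N\>2$.
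\end{proof}

For example, a one-mode OQHO with loss and gain rates $\kappa_-$, $\kappa_+$ has $D=\frac12(\kappa_-+\kappa_+)I_2$ and $E=(\kappa_--\kappa_+)\Theta$, so that
$$
    h(\alpha)=\kappa_-(1-\alpha)+\kappa_+(1+\alpha).
$$
By (\ref{heig}), the function $h$ of a direct sum is the minimum of those of the summands. Pure loss at a rate $\kappa$ gives $\sigma_1(T)=2(1-\re^{-\kappa T})$, and so does pure gain. A lossy and an amplifying mode together have $h=\kappa(1-|\alpha|)$ and $\sigma_1(T)=2(1-\re^{-\kappa T/2})$, which doubles the storage time at each error level.

The benefit of combining different modes can be arbitrarily large. A thermal mode with $\kappa_+=\kappa/(\re^\kappa-1)$ and $\kappa_-=\kappa_++\kappa$ has $T_*=1$, however many copies are used. Its function $1/h$ is thus a probability density on $[-1,1]$, which concentrates at $\alpha=1$ as $\kappa\to\infty$. For $\nu$ such modes with rapidly increasing values of $\kappa$, these densities carry almost all their masses on disjoint intervals. The lifetime $T_*$ of the direct sum is the integral of their maximum and is therefore arbitrarily close to $\nu$.

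\section{PARTIAL ISOLATION AND OPTIMAL DECOHERENCE TIME}
\label{sec:iso}

The partial isolation condition of \cite[Lemma~1]{VP2} is
\begin{equation}
\label{iso}
    d:=n-\rank M>0.
\end{equation}
The matrix $\Theta^{-1}D=-4M^\rT M\Theta$ has the same nonzero eigenvalues as the antisymmetric matrix $-4M\Theta M^\rT$. Its spectrum is therefore $\pm i\gamma_1,\ldots,\pm i\gamma_\nu$ with $0\<\gamma_1\<\cdots\<\gamma_\nu$, and the number of vanishing $\gamma_j$ is
\begin{equation}
\label{nu0}
    \nu_0:=\nu-\tfrac12\rank(M\Theta M^\rT).
\end{equation}
In particular, $\nu_0>0$ if and only if $D$ is singular, that is, (\ref{iso}) holds. The following theorem applies to every fixed network size, including a single OQHO.

\begin{thm}
\label{th:iso}
Suppose $\rank\Theta_F=2r$ with $1\<r\<\ell\nu$, and let
$$
    \mu:=\sum_{j=1}^r\gamma_{\lceil j/\ell\rceil}\theta_j(\Theta_F).
$$
(a) If $r\<\ell\nu_0$, then unbiased linear protocols with $\ell$ copies achieve arbitrarily small error at every horizon. Hence, $\tau_\ell(\eps)=+\infty$ for all $\eps>0$.

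\noindent(b) If $r>\ell\nu_0$, then $\mu>0$ and
\begin{equation}
\label{lin}
    \Delta_\ell(T)\>\frac{\mu T}{1+\gamma_\nu T}
    \quad{\rm for\ all}\ T>0,
    \qquad
    \tau_\ell(\eps)\sim\frac{\|F\sqrt P\|^2}{\mu}\eps
    \quad{\rm as}\ \eps\to0+.
\end{equation}
Consequently, if $\Theta_F\ne0$, then $\tau_*(\eps)=+\infty$ for all $\eps>0$ if and only if (\ref{iso}) holds. Otherwise,
\begin{equation}
\label{linall}
    \tau_*(\eps)\sim\frac{\|F\sqrt P\|^2}{\gamma_1\|\Theta_F\|_1}\eps,
    \qquad{\rm as}\ \eps\to0+.
\end{equation}
\hfill$\square$
\end{thm}
\begin{proof}
We first show that, for $C\in\mA_s$ with $\rank C\<\ell n$,
\begin{equation}
\label{trmin}
    \inf\{\Tr(G\cD G^\rT):\ G\Xi G^\rT=C\}=\sum_{j=1}^{\ell\nu}\gamma_{\lceil j/\ell\rceil}\theta_j(C).
\end{equation}
Bring $C$ to its block form. The register columns of $G$, and the rows which correspond to the zero block, can be set to zero. The other rows form pairs $\sqrt{\theta_j(C)}U_j$, where the $U_j$ are mutually commuting modes of the $\ell$ copies. Let $D\succ0$. The symplectic trace minimization theorem \cite[Theorem~5]{BJ} states, in our normalization, that
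$$
    \sum_{j=1}^k\Tr(U_j\cD U_j^\rT)\>\sum_{j=1}^k\gamma_{\lceil j/\ell\rceil}
$$
for any $k$ such modes. The ordered Williamson normal modes of $I_\ell\ox D$ give equality for all $k$ at once. Since the $\theta_j(C)$ are nonincreasing, summation by parts yields (\ref{trmin}). For a singular $D$, apply this to $D+\eta I_n$, take the infimum over $\eta>0$, and use the continuity of eigenvalues.

Consider any protocol with $\ell$ copies, and let $G(t)$ be the gain of its segment from time $t$ to the output. The noise covariance of this segment does not exceed $N$. Hence, by (\ref{nuc}) and (\ref{chan}), $C(t):=G(t)\Xi G(t)^\rT$ satisfies $\|C(t)-\Theta_F\|_1\<\Tr N$. Mirsky's inequality for singular values \cite{HJ} gives $\sum_j|\theta_j(C(t))-\theta_j(\Theta_F)|\<\Tr N$. It now follows from (\ref{noise}) and (\ref{trmin}) that
$$
    \Tr N\>\int_0^T\Tr(G(t)\cD G(t)^\rT)\rd t\>T(\mu-\gamma_\nu\Tr N).
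$$
This proves the inequality in (\ref{lin}).

For the upper bounds, fix $\eta>0$. By (\ref{trmin}), there is $G\in\mR^{s\x\ell n}$ with $C^+=\Theta_F$ in (\ref{triple}) and $\Tr(G(I_\ell\ox D)G^\rT)\<\mu+\eta$. Apply Lemma~\ref{lem:real} with $K=F$ and $G_1=\cdots=G_k=G$. As $k\to\infty$, the cost (\ref{cost}) tends to
$$
    T\big(\Tr(G(I_\ell\ox D)G^\rT)+\|G(I_\ell\ox E)G^\rT\|_1\big)\<2T(\mu+\eta),
$$
where (\ref{nuc}) and (\ref{DE}) are used. This proves (a), in which case $\mu=0$.

For (b), take $k=1$ and let $T\to0$, so that $C^-=\Theta_F+O(T)$. The derivative of $K\mapsto K\Theta_0K^\rT$ at $F$ maps onto $\mA_s$, because $\Theta_0F^\rT$ has full column rank. By the implicit function theorem, there is a gain $K=F+O(T)$ with $K\Theta_0K^\rT=C^-$. Both nuclear norms in (\ref{cost}) then vanish, and $\Delta_\ell(T)\<(\mu+\eta)T+O(T^2)$. As $\eta$ is arbitrary, $\Delta_\ell(T)\sim\mu T$. Monotonicity of $\Delta_\ell$ gives the asymptotic relation in (\ref{lin}).

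Finally, take $\ell\>\sqrt2s$. Then $\tau_*=\tau_\ell$ by Theorem~\ref{th:main}, and $\mu=\gamma_1\|\Theta_F\|_1$ because $\ell\>r$.
\end{proof}

Thus, without partial isolation, no linear network stores noncommuting variables for a time of order $\sqrt\eps$. With partial isolation and enough copies, the $\sqrt\eps$ law found in \cite{VP2} for a fixed Hamiltonian is removed altogether by unrestricted control.

The number (\ref{nu0}) of modes which one copy stores with vanishing error can be read off from the isolated variables. Suppose the restriction of $\Theta$ to the $d$-dimensional space $\ker B^\rT$ has rank $2\nu_1$. The kernel of this restriction is $\ker B^\rT\cap\mathrm{im}\,M^\rT$, so $d-2\nu_1=\rank M-\rank(M\Theta M^\rT)$, whence
$$
    \nu_0=\nu_1+(d-2\nu_1).
$$
The first term counts the isolated conjugate pairs, which form a decoherence-free subsystem \cite{Y} when $R=0$. The second shows that each unpaired isolated variable supports a further full mode. It does so by squeezing, as in the one-mode channel with noise in a single quadrature \cite{H07}. The two mechanisms differ in robustness. If a weak additional noise replaces $D$ by $D+\eta I_n$, the factor
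$$
    1/\gamma_1=\|(D+\eta I_n)^{-1/2}\Theta(D+\eta I_n)^{-1/2}\|_\infty
$$
in (\ref{linall}) is of order $1/\eta$ when $\nu_1>0$, and of order $1/\sqrt\eta$ when $\nu_1=0<d$.

\section{ADAPTIVE MEASUREMENT FEEDBACK}
\label{sec:adapt}

In an \emph{adaptive protocol}, the register is read at finitely many fixed instants. After each reading, the next segment and an added displacement are chosen as arbitrary measurable functions of all readings so far. The overall channel need not be linear or Gaussian. Its error $\Delta=\bE|\wh\varphi-F\xi|^2$ is evaluated in the Heisenberg picture of a unitary dilation, and is infinite if $\wh\varphi$ lacks finite second moments.

\begin{thm}
\label{th:adapt}
(a) Suppose $\xi$ is in a zero-mean Gaussian state with $P+i\Theta_0\succ0$. Then every adaptive protocol of duration $T$ has $\Delta\>\Delta_*(T)$.

\noindent(b) If $\Theta_F$ is nonsingular and $T\>T_*$, then every adaptive protocol of duration $T$ is entanglement breaking.
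\hfill$\square$
\end{thm}
\begin{proof}
For both parts, take an input state as in (a), and purify it by reference variables $Y$, with a CCR matrix $\Theta_Y$, on which the protocol does not act. By Williamson's theorem, the purification $\Psi$ is a product of two-mode squeezed vacua with nonzero squeezing, up to linear changes of $\xi$ and $Y$. Hence, $\Pi:=\bE(\xi Y^\rT)$ is real and nonsingular, and each vector $\xi_j\Psi$ is a complex linear combination of the vectors $Y_k\Psi$.

Given the readings so far, the current variables $\cX$ and $Y$ are jointly Gaussian. Here, $(\cX,\Xi)$ stands for $(\xi,\Theta_0)$ before writing and for $(\wh\varphi,\Theta_F)$ at the output. Let $\var$ denote the trace of the conditional covariance matrix. For a certificate $\Lambda$ and a function $f$, consider the property
\begin{equation}
\label{inv}
    \var(G\cX+HY)-\bra\Lambda(t),G\Xi G^\rT\ket\>f(H)
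    \qquad{\rm for\ all}\ G,H.
\end{equation}
Once it holds, it persists along every sequence of readings. Indeed, a linear segment preserves it by Lemma~\ref{lem:weak}, and a displacement does not affect it. Gaussian conditioning on the register replaces the variance by its minimum over the register columns of $G$, and these columns do not enter $G\Xi G^\rT$.

To prove (a), assume $\Delta<+\infty$, define a real matrix $K$ by $\bE(\wh\varphi Y^\rT)=K\Pi$, and put $Z:=\wh\varphi-K\xi$. Then $\bE(ZY^\rT)=0$, and the above property of $\Psi$ gives $\bE(Z\xi^\rT)=0$. Therefore,
$$
    \Delta=\|(K-F)\sqrt P\|^2+\bE|Z|^2.
$$
For $\Lambda\in\cL_T$, the property (\ref{inv}) holds initially with
$$
    f(H):=\inf_G\big(\bE|G\xi+HY|^2-\bra\Lambda(0),G\Theta_0G^\rT\ket\big).
$$
The function under the infimum is convex in $G$, and its gradient depends on $H$ through the term $2H\Pi^\rT$. Since $\Pi$ is nonsingular, we can choose $H$ so that $G=K$ is a minimizer. Apply (\ref{inv}) at the output with $G=I_s$ and this $H$, and average over the readings:
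$$
    \bE|Z|^2+\bE|K\xi+HY|^2
    =\bE|\wh\varphi+HY|^2
    \>\bra\Lambda(T),\Theta_F\ket+\bE|K\xi+HY|^2-\bra\Lambda(0),K\Theta_0K^\rT\ket.
$$
Maximization over $\Lambda$ gives $\bE|Z|^2\>c_T(K)$, and (a) follows from (\ref{DelK}).

To prove (b), take a certificate $\alpha\bJ$ with $\alpha(0)=-1$, $\alpha(t_1)=0$ and $\alpha(T)=1$. Let $\Gamma$ be the real conditional covariance matrix of $(\cX,Y)$. For $f(H)=\Tr(H\Gamma_YH^\rT)+\beta\bra\bJ,H\Theta_YH^\rT\ket$, the property (\ref{inv}) takes the form
\begin{equation}
\label{inv2}
    \Gamma-(0\oplus\Gamma_Y)+i(\alpha(t)\Xi\oplus\beta\Theta_Y)\succcurlyeq0.
\end{equation}
By the uncertainty relation, it holds initially with $\Gamma_Y=0$ and $\beta=-1$. Hence, $\Gamma-i(0\oplus\Theta_Y)\succcurlyeq0$ at time $t_1$. Now let $\Gamma_Y$ be the generalized Schur complement of the network block of $\Gamma$ at that time. Then $\Gamma_Y-i\Theta_Y\succcurlyeq0$, and (\ref{inv2}) holds at $t_1$ with this $\Gamma_Y$ and $\beta=0$. It therefore holds at the output:
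$$
    \Gamma-(0\oplus\Gamma_Y)+i(\Theta_F\oplus0)\succcurlyeq0.
$$
The generalized Schur complement $\Gamma_F$ of the reference block of $\Gamma-(0\oplus\Gamma_Y)$ thus satisfies $\Gamma_F+i\Theta_F\succcurlyeq0$ and $\Gamma\succcurlyeq\Gamma_F\oplus\Gamma_Y$. Consequently, each conditional output state is a mixture of displaced product states \cite{WW}, and their average is separable. A channel which maps a pure state with a faithful input marginal to a separable state is entanglement breaking \cite{HSW}. This proves (b).
\end{proof}

The entanglement breaking property survives composition with arbitrary channels. Non-Gaussian encoding before writing and decoding after reading therefore cannot extend the lifetime $T_*$. We make no claim about protocols which use non-Gaussian ancillas with nonlinear decoding during storage, and such resources are known to reduce Gaussian noise \cite{NGJ}. If the strength or energy of the control is limited, all the lower bounds on the error remain valid, but they need not be approached.

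\end{document}
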